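# Bayesian Policy Optimization under Arbitrary Beliefs: Tight Ensemble Size and Running Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian offline reinforcement learning (RL) maximizes the expected return under a posterior over dynamics models. Exact optimization is intractable, so practical methods substitute a small ensemble for the posterior. We determine the cost of this substitution for arbitrary posteriors and history-dependent policies. Let $n$ be the number of state–action pairs, and suppose that no policy learns more than $K\ge1$ nats about the model in one episode. For fixed $K$ and $\varepsilon$, we show that $(\log n)^{O(K/\varepsilon)}$ posterior samples suffice for an $\varepsilon$-Bayes-optimal policy, whatever the horizon or the dimension of the model class. An information-regularized dynamic program finds such a policy in quasi-polynomial time. The exponent is optimal up to a constant factor: $(\log n)^{\Omega(K/\varepsilon)}$ samples are necessary, and under the randomized Exponential Time Hypothesis every planner needs time $\exp((\log n)^{\Omega(K/\varepsilon)})$.

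## 1. Introduction

An offline dataset rarely identifies the environment. Bayesian RL represents the remaining uncertainty by a posterior over dynamics models and seeks the policy with the highest posterior expected return (Duff, 2002; Ghosh et al., 2022). This policy generally depends on the history, because it keeps learning during deployment. Computing it is PSPACE-hard even for an explicit list of models (Steimle et al., 2021).

Lin, Wang and Zheng (2026) ask whether offline Bayesian policy optimization can be made tractable without restricting the form of the posterior. Their method, PhyB, replaces the posterior expectation by a convex combination of a few sampled models. Their discrepancy bound concerns one fixed policy and an objective in which the model is redrawn at every step. In the Bayesian objective, the model is drawn once and the policy is chosen after the ensemble is seen. Existing sample bounds for that problem are exponential in the horizon or in the dimension of the prior, or grow with the number of candidate models (Tamar et al., 2022; Rimon et al., 2022).

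Offline data need not make the posterior low-dimensional, unimodal or independent across states. Data with broad coverage do, however, limit how much one more episode can reveal. This suggests a quantitative question: *how many models, and how much computation, does Bayes-optimal planning require when $K$ nats remain to be learned during deployment?*

We answer it with matching upper and lower bounds on the exponent.

**Ensemble Size.** An ensemble of $(\log n)^{O(K/\varepsilon)}$ models approximates the Bayesian objective for all history-dependent policies at once, up to a term proportional to the information they gather (Theorem 1).

**Regularized Policy Optimization.** Penalizing information about the ensemble gives a quasi-polynomial approximation scheme that needs only samples from the posterior (Theorem 2).

**Lower Bounds.** The exponent $K/\varepsilon$ is necessary for both ensemble size and running time (Theorems 3 and 4). If the information bound holds only for an optimal policy, the problem is NP-hard already at one bit (Proposition 3).

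## 2. Preliminaries and Notations

### 2.1 Bayes-Adaptive MDPs

The state and action spaces $\mathcal S,\mathcal A$ are finite, with $n=|\mathcal S||\mathcal A|\ge3$. The horizon $H$, initial distribution and nonnegative rewards are known. A *model* is a kernel $\tau:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$. The total reward of every possible trajectory is at most $1$. Policies may be randomized and history-dependent, and $\eta(\pi,\tau)$ denotes the expected return. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

A *belief* $\mathbb P$ is any distribution over models. One model is drawn from it and kept for the whole episode. The objective is
$$\eta(\pi)=\mathbb E_{\tau\sim\mathbb P}\,\eta(\pi,\tau),\qquad \eta^*=\sup_\pi\eta(\pi).$$

**Definition 1 (Capacity).** Let $I(\pi)$ be the mutual information between $\tau\sim\mathbb P$ and the trajectory of $\pi$. The *capacity* of $\mathbb P$ is $\operatorname{cap}(\mathbb P)=\sup_\pi I(\pi)$.

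Writing $P^\pi_\tau$ for the trajectory law, we will use the standard identity
$$I(\pi)=\min_Q\ \mathbb E_{\tau\sim\mathbb P}\,\mathrm{KL}(P^\pi_\tau\,\|\,Q).\tag{1}$$

### 2.2 Capacity in the Offline Setting

**Proposition 1 (Coverage Bounds Capacity).** Draw $\tau$ from any prior. Let $\mathcal D$ consist of transitions that are i.i.d. given $\tau$, with $(s,a)\sim\nu$ and $s'\sim\tau(s,a)$. Suppose that, under every model and policy, the expected number of visits to $(s,a)$ is at most $cH\nu(s,a)$. Then the posterior $\mathbb P_{\mathcal D}$ satisfies
$$\mathbb E\operatorname{cap}(\mathbb P_{\mathcal D})\le cH\,I(\tau;\mathcal D)/|\mathcal D|.$$

**Remark.** For a finite model class $\mathcal M$, we have $I(\tau;\mathcal D)\le\log|\mathcal M|$. The expected capacity is then bounded once $|\mathcal D|$ is any constant fraction of $cH\log|\mathcal M|$. Adaptation can still be worth a constant amount of return in this regime, since even one hidden bit may decide which action succeeds.

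## 3. Ensemble Approximation of the Belief

### 3.1 Formulation

An *ensemble* $\mathcal T=(\tau_1,\dots,\tau_N)$ consists of independent draws from $\mathbb P$. For any list of models $\mathcal T$, write $\eta_{\mathcal T}(\pi)$ and $I_{\mathcal T}(\pi)$ for the return and information under the uniform belief on that list. Given $K\ge1$ and $\varepsilon\in(0,1)$, set
$$N_0=\Big\lceil\big(e^{K/\varepsilon}\log n\big)^{CK/\varepsilon}\Big\rceil,$$
where $C$ is a sufficiently large absolute constant.

### 3.2 Theoretical Analysis

All proofs are in the appendices.

**Theorem 1 (Uniform Objective Discrepancy).** For every belief, every horizon and every $N\ge N_0$,
$$\mathbb E_{\mathcal T}\sup_\pi\Big\{|\eta_{\mathcal T}(\pi)-\eta(\pi)|-\frac{\varepsilon}{K}\big(I(\pi)+I_{\mathcal T}(\pi)\big)\Big\}\le\varepsilon .$$

The number of deterministic policies is doubly exponential in $H$, so a union bound is of no use. The theorem rests on the fact that the return of a low-information policy is a simple function of the model.

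**Proposition 2 (Structure of Returns).** Let $\Lambda=2K/\varepsilon$ and $L=\lceil K/\varepsilon\rceil$, and let $\mathcal U$ be any list of $2N$ models, $N\ge2$. There is a finite class $\mathcal W$ of functions $\mathcal U\to[0,e^\Lambda]$ with
$$\log(2|\mathcal W|)\le G^{L},\qquad G=e^{O(\Lambda)}(\log n+\log^2N),$$
such that for every policy $\pi$ some $g$ in the convex hull of $\mathcal W$ satisfies
$$\frac1{2N}\sum_{\tau\in\mathcal U}|\eta(\pi,\tau)-g(\tau)|\le O(\varepsilon)\Big(1+\frac{I_{\mathcal U}(\pi)}K\Big).$$

**Remark (Proof Idea).** We build a surrogate likelihood from a few of the transitions visited. A causal ridge regression splits the unexplained evidence into two parts. One is predicted by a few more transitions and is added to the surrogate. The other is spread over so many directions that it cannot correlate with the surrogate or the reward. Each round multiplies the description length by about $\log n$. The total evidence is bounded by the information, so averaging over $K/\varepsilon$ rounds gives error $O(\varepsilon)$.

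## 4. Information-Regularized Policy Optimization

### 4.1 Challenges in Policy Optimization

A capacity bound for $\mathbb P$ does not pass to the ensemble. Suppose actions can test whether the model equals a named candidate. With $N$ tests a policy identifies any ensemble member, although it learns almost nothing about a fresh draw from a much larger pool. Maximizing $\eta_{\mathcal T}$ alone can exploit this difference. We therefore maximize
$$\eta_{\mathcal T}(\pi)-\frac\varepsilon K I_{\mathcal T}(\pi).\tag{2}$$
Since $I_{\mathcal T}(\pi)$ is the expected divergence of the final posterior from the uniform distribution, the penalty is a terminal cost and dynamic programming applies.

### 4.2 Algorithmic Implementation

**Algorithm 1.**

1. Draw $N=N_0$ models from $\mathbb P$. Set $\zeta=c_0\varepsilon^2/(H\log N)$ for a small absolute constant $c_0$.
2. Set transition probabilities below $\zeta/|\mathcal S|$ to zero, and round the others down to integer powers of $1-\zeta$. Send the missing mass to a terminal state with no reward.
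3. Run backward induction on the time, the state and the $N$ rounded likelihoods. At termination, charge $\frac\varepsilon K\mathrm{KL}(\text{posterior}\,\|\,\text{uniform})$.
4. Return the resulting policy $\hat\pi$, extended arbitrarily to histories that are impossible after rounding.

**Theorem 2 (Approximation Scheme).** Algorithm 1 uses $n^{O(1)}(2HN\log n/\varepsilon)^{O(N)}$ arithmetic operations. For every belief,
$$\mathbb E\Big[\eta(\hat\pi)+\frac\varepsilon KI(\hat\pi)\Big]\ge\sup_\pi\Big[\eta(\pi)-\frac\varepsilon KI(\pi)\Big]-2\varepsilon .$$
In particular, if $\operatorname{cap}(\mathbb P)\le K$, then $\mathbb E\,\eta(\hat\pi)\ge\eta^*-4\varepsilon$.

**Remark.** For fixed $K,\varepsilon$ and large $n$, the running time is $\exp((\log n)^{O(K/\varepsilon)}\log 2H)$. The guarantee is linear in the information. Hence the expected capacity bound of Proposition 1 gives the same conclusion on average over the dataset.

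## 5. Lower Bounds

We ask whether the ensemble size, the running time or the capacity assumption can be improved. Fix $\varepsilon\le1/8$ and $K\ge72\varepsilon$, and put $k=\lfloor K/(24\varepsilon)\rfloor\ge3$.

### 5.1 Ensemble Size

**Theorem 3.** For infinitely many $n$, every procedure that chooses a policy from at most $(\log n)^k/4$ sampled models has expected suboptimality at least $3\varepsilon$ on some belief of capacity at most $K$.

### 5.2 Running Time

The randomized Exponential Time Hypothesis (ETH) states that 3SAT with $M$ clauses has no bounded-error algorithm running in time $2^{o(M)}$.

**Theorem 4.** Assume randomized ETH. Consider uniform beliefs on at most $n$ explicitly listed models, with $H\le n$ and capacity at most $K$. No bounded-error algorithm estimates $\eta^*$ within $\varepsilon$ in time $n^{O(1)}\exp((\log n)^{k/3})$. The same holds for producing and executing an $\varepsilon$-optimal policy.

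**Remark.** A polynomial-time approximation scheme is thus ruled out even at $K=1$. Both the necessary ensemble size and the logarithm of the necessary running time are $(\log n)^{\Theta(K/\varepsilon)}$.

### 5.3 Necessity of the Capacity Assumption

**Proposition 3.** For some absolute $c>0$, it is NP-hard to distinguish explicit beliefs with $\eta^*\le1-c$ from those admitting a policy with $\eta(\pi)=1$ and $I(\pi)\le\log2$.

## 6. Related Works

### 6.1 Bayesian Offline RL and Planning

Ghosh et al. (2022) and Ni et al. (2026) train adaptive policies on ensembles. Fellows et al. (2025) bound the regret of the exact Bayes-optimal policy by an information quantity, whereas we study the cost of finding that policy. The closest sample bounds are those of Tamar et al. (2022) and Rimon et al. (2022).

Efficient or quasi-polynomial planners are known when observations are sufficiently informative: for separated latent MDPs (Chen et al., 2024), observable POMDPs (Golowich et al., 2022) and decodable POMDPs (Dobson et al., 2026). Our assumption is an upper bound on information and requires no identifiability.

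### 6.2 Techniques

The upper bound uses Föllmer's (1985) drift, Maurey's sampling argument and an energy increment in the style of Frieze and Kannan (1999). Its causal ridge filter is related to online row sampling (Cohen et al., 2016). The approximate-index function of Ben-David and Blais (2020) shows how weakly informative answers can serve as an address, an idea our lower-bound gadget uses recursively. Powers of $\log n$ also arise in the Fourier growth of noisy decision trees (Girish et al., 2021).

## 7. Discussion and Conclusion

A bound on the information available during deployment makes Bayesian policy optimization quasi-polynomial, with no condition on the shape of the posterior. The exponent $K/\varepsilon$ is optimal up to a constant factor. The results concern finite state and action spaces and the risk-neutral objective, and they do not analyze PhyB's pessimistic reweighting. The constants are too large to prescribe ensemble sizes in practice.

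## References

- Ben-David, S. and Blais, E. A tight composition theorem for the randomized query complexity of partial functions. FOCS, 2020.
- Chen, F., Daskalakis, C., Golowich, N. and Rakhlin, A. Near-optimal learning and planning in separated latent MDPs. arXiv:2406.07920, 2024.
- Cohen, M., Musco, C. and Pachocki, J. Online row sampling. APPROX, 2016.
- Dobson, O., Jog, V. and Shiu, C. H. M. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
- Duff, M. *Optimal Learning*. PhD thesis, University of Massachusetts Amherst, 2002.
- Feige, U. A threshold of ln n for approximating set cover. JACM, 1998.
- Fellows, M. et al. Fully offline reinforcement learning. arXiv:2505.22442, 2025.
- Föllmer, H. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- Frieze, A. and Kannan, R. Quick approximation to matrices and applications. Combinatorica, 1999.
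- Ghosh, D., Ajay, A., Agrawal, P. and Levine, S. Offline RL policies should be trained to be adaptive. ICML, 2022.
- Girish, U., Tal, A. and Wu, K. Fourier growth of parity decision trees. CCC, 2021.
- Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- Golowich, N., Moitra, A. and Rohatgi, D. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- Håstad, J. Some optimal inapproximability results. JACM, 2001.
- Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. Contemporary Mathematics, 1984.
- Léonard, C. Girsanov theory under a finite entropy condition. arXiv:1101.3958, 2011.
- Lin, H., Wang, P. and Zheng, N. Regularized offline policy optimization with posterior hybrid Bayesian belief. ICML, 2026. arXiv:2606.00680.
- Moshkovitz, D. and Raz, R. Two-query PCP with subconstant error. JACM, 2010.
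- Ni, T. et al. Long-horizon model-based offline reinforcement learning without explicit conservatism. ICML, 2026.
- Rimon, Z., Tamar, A. and Adler, G. Meta reinforcement learning with finite training tasks: a density estimation approach. NeurIPS, 2022.
- Steimle, L., Kaufman, D. and Denton, B. Multi-model Markov decision processes. IISE Transactions, 2021.
- Tamar, A., Soudry, D. and Zisselman, E. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. AAAI, 2022.

## Appendix A. Proof of Proposition 2

Besides basic stochastic calculus, we use three published results.

- **(F1)** Let $W$ be a Brownian motion under $Q$, and let $\mathrm{KL}(P\|Q)<\infty$. There is an adapted $u$ such that $W-\int u\,dt$ is a Brownian motion under $P$ and $\mathbb E_P\int u^2dt\le2\,\mathrm{KL}(P\|Q)$ (Léonard, 2011, Theorems 2.1 and 2.3).
- **(F2)** For $m\ge2$ vectors in a Hilbert space and $\delta\in(0,1)$, some linear map into $\mathbb R^d$, with $d=O(\delta^{-2}\log m)$, multiplies each of their squared norms by a factor in $[1,1+\delta]$ (Johnson and Lindenstrauss, 1984).
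- **(F3)** If $m\ge v$, then $m$ polynomials of degree at most $b$ in $v$ real variables have at most $(8ebm/v)^v$ sign patterns in $\{-,0,+\}^m$ (Warren's theorem, in the form given by Goldberg and Jerrum, 1995).

Index $\mathcal U$ by $i$, and let $\mu$ be uniform on the indices. Fix $\pi$, and write $I=I_{\mathcal U}(\pi)$ and $\kappa=1+I/K$.

### A.1 Embedding in Continuous Time

Reveal each next state one bit at a time, for a total of $t_1=H\lceil\log_2|\mathcal S|\rceil$ bits. A *context* $e$ consists of a state, an action and the bits of the next state revealed so far. There are at most $2n^2$ contexts. Let $q_e(i)$ be the probability under model $i$ that the next bit is $1$, set to $1/2$ when undefined.

Take a Brownian motion $X$ on $[0,t_1]$. Include in $\mathcal F_0$ the initial state, the policy's random seed and an independent uniform variable on $[0,1]$. Let bit $j$ be $\mathbf 1\{X_j>X_{j-1}\}$. Define $P_i$ by the density that has one factor per bit: $2q_e(i)$ for a $1$ and $2(1-q_e(i))$ for a $0$, where $e$ is the current context.

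Under $P_i$, the trajectory has law $P^\pi_{\tau_i}$. Let $Y$ indicate that the uniform variable is below the total reward, so that $\mathbb E_{P_i}Y=\eta(\pi,\tau_i)$.

Put $Q=\mathbb E_\mu P_i$, and let $w_t(i)$ be the density of $P_i$ with respect to $Q$ on $\mathcal F_t$. This process is continuous and starts at $1$. Its final value $w(i)$ depends only on the trajectory, so $\mathbb E_\mu\mathrm{KL}(P_i\|Q)=I$.

Inside a unit interval, let $\theta_t\in(0,1)$ be the conditional Wiener probability that the current bit is $1$, and write $d\theta_t=\sigma_t\,dX_t$. The current factor in the density process of $P_i$ is $2[\theta_tq_e(i)+(1-\theta_t)(1-q_e(i))]$. By Girsanov's theorem, the drift of $X$ under $P_i$ is $\sigma_t\phi_{e,\theta_t}(i)$, where
$$\phi_{e,\theta}(i)=\frac{2q_e(i)-1}{\theta q_e(i)+(1-\theta)(1-q_e(i))}.$$

Let $x_t(i)$ be this drift minus the drift under $Q$, with $x_t=0$ at integer times. Then $x_t$, as a function of $i$, belongs to the *dictionary*
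$$\mathfrak D=\{a\phi_{e,\theta}+b:\ e\text{ a context},\ \theta\in(0,1),\ a,b\in\mathbb R\},$$
which does not depend on $\pi$. Let $W$ be the Brownian part of $X$ under $Q$. Then $W^i=W-\int x(i)\,dt$ is Brownian under $P_i$, and while $w_t(i)>0$,
$$\log w_t(i)=\int_0^tx(i)\,dW-\tfrac12\int_0^tx(i)^2ds .$$

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $L^2[0,t_1]$, and add a subscript $\mu$ for $L^2(\mu)$. Time integrals end at $t_1$ at the latest. Let $\mathbf P$, with expectation $\mathbf E$, be the joint law of $i\sim\mu$ and a path drawn from $P_i$. Define $T_i=\inf\{t:|\log w_t(i)|\ge\Lambda\}$. For a progressive $\mathbb R^{\mathcal U}$-valued process $f$, set
$$\|f\|_*^2=\mathbf E\int_0^{T_i}f_t(i)^2dt=\mathbb E_Q\int\mathbb E_\mu\big[w_t(i)f_t(i)^2\mathbf 1\{t<T_i\}\big]dt.\tag{3}$$
The weights $w_t(i)$ occurring here lie in $[e^{-\Lambda},e^\Lambda]$. We have
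$$\|x\|_*^2\le2I,\qquad \mathbf P(T_i<\infty)\le\kappa\varepsilon.\tag{4}$$

The first bound follows from (F1). For the second, exit through the lower barrier has $P_i$-probability at most $e^{-\Lambda}\le\varepsilon$. If exit through the upper barrier has $P_i$-probability $a$, its $Q$-probability is $ae^{-\Lambda}$. Data processing then gives
$$\mathrm{KL}(P_i\|Q)\ge a\Lambda+(1-a)\log(1-a)\ge a(\Lambda-1)\ge aK/\varepsilon .$$
Averaging over $i$ proves (4).

### A.2 Sparse Likelihoods

Call a process *$B$-sparse* if it has the form
$$f_t=\sum_{a=1}^B\mathbf 1\{t>s_a\}\,c_{a,t}\,v_a .$$
Here $s_a$ are stopping times, $v_a\in\mathbb R^{\mathcal U}$ is $\mathcal F_{s_a}$-measurable, and $c_a$ is a scalar progressive process with $|c_a|<\infty$ almost surely. We also require that, on each path, $v_1,\dots,v_B$ lie in the span of $B$ members of $\mathfrak D$. The associated likelihood is
$$\tilde w(i)=\exp\Big(\int f(i)\,dW-\tfrac12|f(i)|^2\Big).$$
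It is the final value of a nonnegative local martingale, so $\mathbb E_Q\tilde w(i)\le1$ for every $i$.

**Lemma 1 (Coding).** There are increasing classes $\mathcal W_B$ of functions $\mathcal U\to[0,e^\Lambda]$, independent of $\pi$ and containing $0$, with
$$\log(2|\mathcal W_B|)\le(B+1)G_0,\qquad 1\le G_0=O\big(\Lambda^5(\log n+\log^2N)\big),$$
that have the following property. For every $B$-sparse $f$ there is a random $\hat w\in\mathcal W_B$ with $\hat w\le\tilde w$ everywhere and
$$\hat w(i)\ge e^{-2\varepsilon}\tilde w(i)\quad\text{whenever}\quad|f(i)|^2\le\Lambda\ \text{ and }\ |\log\tilde w(i)|\le\Lambda .$$

*Proof.* Let $d=O(\Lambda^4\log N)$ be given by (F2) with $\delta=\varepsilon/\Lambda$. Put $\psi(\xi)=\exp(\varepsilon\lfloor\min(\xi,\Lambda)/\varepsilon\rfloor)$ for $\xi\ge-\Lambda-1$, and $\psi(\xi)=0$ otherwise. Let $\mathcal W_B$ consist of all functions
$$\psi\Big(g_0-\tfrac12\sum_{l=1}^dg_l^2\Big),$$
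where $g_0,\dots,g_d$ lie in a common span of $1,\phi_{e_1,\theta_1},\dots,\phi_{e_B,\theta_B}$.

On a given path, apply (F2) to the $2N$ vectors $f(i)\in L^2[0,t_1]$. Let $g_1(i),\dots,g_d(i)$ be the coordinates of the image of $f(i)$, and let $g_0(i)=\int f(i)\,dW$. Each $g_l$ is a linear combination of the $v_a$. The argument of $\psi$ is at most $\log\tilde w(i)$, and it is at least $\log\tilde w(i)-\varepsilon/2$ when $|f(i)|^2\le\Lambda$. This gives both required inequalities.

To count the class, fix $e_1,\dots,e_B$ in one of at most $(2n^2)^B$ ways. There remain $v=B+(d+1)(B+1)$ real parameters. After clearing positive denominators, the function is determined by the signs of $m=O(N\Lambda/\varepsilon)$ polynomials of degree at most $2B+2\le v$. By (F3), or trivially if $m<v$, there are at most $(8em)^v$ patterns. This proves the size bound. Since the class is finite, taking its first admissible member makes $\hat w$ measurable. ∎

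### A.3 One Refinement Step

**Lemma 2 (Causal Ridge Decomposition).** Let $f$ be $B$-sparse, suppose that $y=x-f$ satisfies $\|y\|_*^2\le3\kappa K$, and let $\lambda>0$. There are progressive processes $p,z,\hat p$ and a stopping time $T_*$ such that:

- **(a)** $y_t(i)=p_t(i)+z_t(i)$ for $t<\min(T_i,T_*)$, and $Q(T_*<\infty)\le2\kappa\varepsilon$.
- **(b)** On each path, $\mathbb E_\mu\langle u,z(i)\rangle^2\le\lambda|u|^2$ for all $u\in L^2[0,t_1]$.
- **(c)** $\|y-p/2\|_*^2\le\|y\|_*^2-\|p\|_*^2/4$.
- **(d)** $\|\hat p-p\|_*\le\varepsilon/K$, and $f+\hat p/2$ is $(B+D)$-sparse, where $D=\lceil\Lambda^4e^{3\Lambda}/\lambda\rceil$.

*Proof.* Put $\Theta=\Lambda e^\Lambda$. Let $T_*$ be the first time that $\int_0^t\mathbb E_\mu[y_s(i)^2\mathbf 1\{s<T_i\}]\,ds$ reaches $\Theta$. By (3) and Markov's inequality, $Q(T_*<\infty)\le3\kappa K/\Lambda\le2\kappa\varepsilon$.

Set $\bar y_t(i)=y_t(i)\mathbf 1\{t<\min(T_i,T_*)\}$. Working with operators on $L^2(\mu)$, define
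$$\Sigma_t=\int_0^t\bar y_s\otimes\bar y_s\,ds,\qquad z_t=\lambda(\Sigma_t+\lambda)^{-1}\bar y_t,\qquad p_t=\bar y_t-z_t .$$
This gives (a). Since $\frac d{dt}(\Sigma_t+\lambda)^{-1}=-\lambda^{-2}z_t\otimes z_t$ almost everywhere,
$$\int_0^tz_s\otimes z_s\,ds=\lambda\Sigma_t(\Sigma_t+\lambda)^{-1}.\tag{5}$$
The right side has operator norm at most $\lambda$, which proves (b).

It is also at most $\Sigma_t$ in the positive semidefinite order. Comparing the $i$-th diagonal entries at time $\min(T_i,t_1)$ gives $\int_0^{T_i}z(i)^2\le\int_0^{T_i}\bar y(i)^2$. Substitute $z=\bar y-p$ and note that $p$ vanishes after $T_*$. We obtain
$$\int_0^{T_i}p(i)^2\,dt\le2\int_0^{T_i}y(i)p(i)\,dt .$$
Expanding the square and taking expectations proves (c).

For (d), write $p_t=\int_0^tc(s,t)\bar y_s\,ds$ with $c(s,t)=\langle\bar y_s,(\Sigma_t+\lambda)^{-1}\bar y_t\rangle_\mu$. Then
$$\int_0^tc(s,t)^2ds=\langle\bar y_t,\Sigma_t(\Sigma_t+\lambda)^{-2}\bar y_t\rangle_\mu\le\frac{|\bar y_t|_\mu^2}{4\lambda}.$$
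Draw $U_1,\dots,U_D$ independently and uniformly from $[0,\Theta]$. Let $s_a$ be the first time that $\int_0^t|\bar y_s|_\mu^2ds$ reaches $U_a$, or $\infty$ if it never does. Define
$$\hat p_t=\frac\Theta D\sum_{a=1}^D\mathbf 1\{t>s_a\}\frac{c(s_a,t)}{|\bar y_{s_a}|_\mu^2}\,y_{s_a},$$
omitting terms with zero denominator. For fixed $U_a$, the $s_a$ are stopping times. Each $y_{s_a}=x_{s_a}-f_{s_a}$ requires one new dictionary member, so $f+\hat p/2$ is $(B+D)$-sparse.

At coordinates with $t<T_i$, replacing $y_{s_a}$ by $\bar y_{s_a}$ does not change $\hat p_t(i)$. On a fixed path, $s_a$ has density $|\bar y_s|_\mu^2/\Theta$ on $[0,t_1]$. After this replacement, the estimator is therefore unbiased for $p_t$, with variance in $L^2(\mu)$ at most $\frac\Theta D\int_0^tc(s,t)^2ds$. By (3),
$$\mathbb E_U\|\hat p-p\|_*^2\le\frac{e^\Lambda\Theta^2}{4\lambda D}\le\frac{\varepsilon^2}{K^2}.$$
Fix values of $U_1,\dots,U_D$ that attain this bound. ∎

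### A.4 Iteration

Start from $f^0=0$ and $B_0=0$. For $j=0,\dots,L-1$, apply Lemma 2 to $f^j$ with
$$\lambda_j=\frac{\varepsilon^2}{\Lambda e^\Lambda(B_j+1)G_0},$$
and set $f^{j+1}=f^j+\hat p^j/2$ and $B_{j+1}=B_j+D_j$.

The numbers $B_j$ do not depend on $\pi$. They satisfy $B_{j+1}+1\le(B_j+1)G$ for some $G\ge G_0$ of the size stated in Proposition 2. Thus $\mathcal W=\mathcal W_{B_{L-1}}$ has $\log(2|\mathcal W|)\le G^L$.

Let $a_j=\|x-f^j\|_*$. Parts (c) and (d) give
$$a_{j+1}\le\big(a_j^2-\|p^j\|_*^2/4\big)^{1/2}+\frac\varepsilon{2K}.\tag{6}$$
Since $L\le2K/\varepsilon$, induction gives $a_j\le\sqrt{2I}+1\le\sqrt{3\kappa K}$ for all $j\le L$. This justifies each use of Lemma 2 and shows that $\|f^j\|_*\le4\sqrt{\kappa K}$. We also obtain
$$\frac1L\sum_{j<L}\|p^j\|_*^2=O(\kappa\varepsilon),\qquad\Big\|\frac1L\sum_{j<L}p^j\Big\|_*\le\frac2L\|f^L\|_*+\frac\varepsilon K=O(\kappa\varepsilon).\tag{7}$$
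The first bound follows by squaring (6) and summing. The second uses $\sum_j\hat p^j=2f^L$.

### A.5 Change of Measure

Fix $j$ and drop it from the notation. Let $\hat w$ be given by Lemma 1 for $f$. Define the event
$$\mathcal G=\{T_i=T_*=\infty,\ |f(i)|^2\le\Lambda,\ |\log\tilde w(i)|\le\Lambda\}.$$
On $\{T_i=\infty\}$,
$$\log\tilde w(i)=\int f(i)\,dW^i+\tfrac12|x(i)|^2-\tfrac12|x(i)-f(i)|^2 .$$
By Itô's isometry, both $|f(i)|^2$ and $|\log\tilde w(i)|$, restricted to this event, have expectation $O(\kappa K)$. Markov's inequality, (4) and Lemma 2(a) give
$$\mathbf P(\mathcal G^c)=O(\kappa\varepsilon).\tag{8}$$

Let $J=(Y,\hat w)$. This variable takes at most $2|\mathcal W_B|$ values. Apply (F1) to each conditional law $Q(\cdot\mid J=\iota)$, whose divergence from $Q$ is $-\log Q(J=\iota)$. Let $u$ be the drift belonging to the realized value of $J$. Then
$$\mathbb E_Q|u|^2\le2(B+1)G_0 .$$
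Conditionally on $J$, the process $W-\int u\,dt$ is Brownian. Hence
$$Z(i)=\exp\Big(\int z(i)\,dW-\langle u,z(i)\rangle-\tfrac12|z(i)|^2\Big)\quad\text{satisfies}\quad\mathbb E_Q[Z(i)\mid J]\le1.\tag{9}$$

On $\mathcal G$ we have $x(i)=f(i)+p(i)+z(i)$. Expanding the exponents gives
$$\log\frac{w(i)}{\hat w(i)Z(i)}=M+\Delta,$$
where $M=\int_0^{T_i}p(i)\,dW^i$ and
$$\Delta=\tfrac12|p(i)|^2+\langle u,z(i)\rangle-\langle f(i),z(i)\rangle+\log\frac{\tilde w(i)}{\hat w(i)} .$$

We bound the two inner products using $w(i)\le e^\Lambda$ on $\mathcal G$. Lemma 2(b) holds on each path for all $u$, so
$$\mathbf E\big[\mathbf 1_{\mathcal G}\langle u,z(i)\rangle^2\big]\le e^\Lambda\lambda\,\mathbb E_Q|u|^2\le\varepsilon^2 .$$
On each path, all the $f(i)$ lie in one subspace of $L^2[0,t_1]$ of dimension at most $B$. Applying Lemma 2(b) to an orthonormal basis of this subspace, and using $|f(i)|^2\le\Lambda$ on $\mathcal G$, gives
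$$\mathbf E\big[\mathbf 1_{\mathcal G}\langle f(i),z(i)\rangle^2\big]\le\Lambda e^\Lambda B\lambda\le\varepsilon^2 .$$
The last term of $\Delta$ lies in $[0,2\varepsilon]$ on $\mathcal G$. Therefore
$$\mathbf E[\mathbf 1_{\mathcal G}|\Delta|]\le\tfrac12\|p\|_*^2+4\varepsilon.\tag{10}$$

Let $Y'$ be either $Y$ or $1-Y$. The nonnegative variable $Y'\hat w(i)$ is a function of $J$. Using (9), $e^{-a}\ge1-a$ and $|M|\le1+M^2$, we get
$$\begin{aligned}
\mathbb E_Q[Y'\hat w(i)]&\ge\mathbb E_Q[Y'\hat w(i)Z(i)]\ \ge\ \mathbb E_{P_i}\big[Y'\mathbf 1_{\mathcal G}\,e^{-M-\Delta}\big]\\
&\ge\mathbb E_{P_i}Y'-\mathbb E_{P_i}[Y'M]-\mathbb E_{P_i}\big[2\cdot\mathbf 1_{\mathcal G^c}+M^2+\mathbf 1_{\mathcal G}|\Delta|\big].
\end{aligned}$$

Now restore $j$ and average over $j<L$. With $\bar w=\frac1L\sum_j\hat w^j$, this yields
$$\mathbb E_Q[Y'\bar w(i)]\ge\mathbb E_{P_i}Y'-\delta(i),\tag{11}$$
where
$$\delta(i)=\mathbb E_{P_i}\Big|\frac1L\sum_jM^j\Big|+\frac1L\sum_j\mathbb E_{P_i}\big[2\cdot\mathbf 1_{\mathcal G_j^c}+(M^j)^2+\mathbf 1_{\mathcal G_j}|\Delta^j|\big].$$
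Itô's isometry, together with (7), (8) and (10), gives $\mathbb E_\mu\delta=O(\kappa\varepsilon)$.

Set $g(i)=\mathbb E_Q[Y\bar w(i)]$. This function lies in the convex hull of $\mathcal W$, because $0\in\mathcal W$. Inequality (11) with $Y'=Y$ gives $g(i)\ge\eta(\pi,\tau_i)-\delta(i)$. With $Y'=1-Y$, and using $\mathbb E_Q\bar w(i)\le1$, it gives $g(i)\le\eta(\pi,\tau_i)+\delta(i)$. This proves Proposition 2. ∎

## Appendix B. Proofs of the Upper Bounds

**Proof of Theorem 1.** Let $\mathcal T'$ be an independent copy of $\mathcal T$. For each fixed policy, $\mathbb E\,\eta_{\mathcal T'}(\pi)=\eta(\pi)$. Also $\mathbb E\,I_{\mathcal T'}(\pi)\le I(\pi)$, by (1) with $Q$ the mixture under $\mathbb P$. By Jensen's inequality, it suffices to bound
$$\mathbb E\sup_\pi\Big\{|\eta_{\mathcal T}(\pi)-\eta_{\mathcal T'}(\pi)|-\frac\varepsilon K\big(I_{\mathcal T}(\pi)+I_{\mathcal T'}(\pi)\big)\Big\}.\tag{12}$$

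Generate the two ensembles by drawing a list $\mathcal U$ of $2N$ models and splitting each pair $(i,i+N)$ according to an independent fair sign $\sigma_i$. Condition on $\mathcal U$. The chain rule gives
$$I_{\mathcal U}(\pi)\le\log2+\tfrac12\big(I_{\mathcal T}(\pi)+I_{\mathcal T'}(\pi)\big).$$

Apply Proposition 2 with $\varepsilon$ replaced by a sufficiently small constant multiple of itself. Replacing $\eta(\pi,\cdot)$ by $g$ in (12) then costs at most $\varepsilon/2$ plus the subtracted penalty. By convexity and the sub-Gaussian maximal inequality, (12) is at most
$$\frac\varepsilon2+\mathbb E\max_{v\in\mathcal W}\Big|\frac1N\sum_{i\le N}\sigma_i\big(v(i)-v(i+N)\big)\Big|\le\frac\varepsilon2+e^\Lambda\sqrt{\frac{2G^L}N}.$$

Write $b=K/\varepsilon\ge1$. The last term is at most $\varepsilon/2$ provided that $N\ge(e^b(\log n+\log^2N))^{C_1b}$, for an absolute constant $C_1$. With $N=\omega^{C_1b}$, this condition reads
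$$\omega\ge e^b(\log n+C_1^2b^2\log^2\omega).$$
It holds for all $\omega\ge(e^b\log n)^{C_2}$, for an absolute constant $C_2$. Take $C=C_1C_2$. ∎

**Proof of Theorem 2.** Rounding removes at most $2\zeta$ mass from each row. For any policy, we can therefore couple the original and rounded trajectories $h,h'$, with the same model index $i$, so that they differ with probability $\alpha\le2\zeta H$.

The returns differ by at most $\alpha$. Conditioning on whether $h=h'$ shows that the conditional entropies of $i$ given $h$ and given $h'$ differ by at most $\alpha\log N$ plus the binary entropy of $\alpha$. The binary entropy is at most $2\sqrt\alpha$. For small $c_0$, rounding thus changes (2) by at most $\varepsilon/2$ for every policy. It follows that $\hat\pi$ maximizes (2) within $\varepsilon$.

Before termination, each rounded likelihood is either zero or a power of $1-\zeta$ with exponent $O(H\zeta^{-1}\log(|\mathcal S|/\zeta))$. The $N$ exponents determine the posterior. This gives the stated cost of backward induction.

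Put $\beta=\varepsilon/K$. For any fixed $\pi$, Theorem 1 gives
$$\begin{aligned}
\mathbb E[\eta(\hat\pi)+\beta I(\hat\pi)]&\ge\mathbb E[\eta_{\mathcal T}(\hat\pi)-\beta I_{\mathcal T}(\hat\pi)]-\varepsilon\\
&\ge\mathbb E[\eta_{\mathcal T}(\pi)-\beta I_{\mathcal T}(\pi)]-2\varepsilon\ \ge\ \eta(\pi)-\beta I(\pi)-2\varepsilon .\qquad∎
\end{aligned}$$

**Proof of Proposition 1.** Let $\bar\tau$ be the posterior mean kernel. Take $Q=P^\pi_{\bar\tau}$ in (1). The chain rule and the coverage assumption give
$$\operatorname{cap}(\mathbb P_{\mathcal D})\le cH\,\mathbb E_{\tau\sim\mathbb P_{\mathcal D}}\mathbb E_{(s,a)\sim\nu}\,\mathrm{KL}\big(\tau(s,a)\,\|\,\bar\tau(s,a)\big).$$
Write $\mathcal D=(D_1,\dots,D_m)$, and let $D_{m+1}$ be one more transition. The right side has expectation $cH\,I(\tau;D_{m+1}\mid D_1,\dots,D_m)$. For conditionally i.i.d. observations, these information increments are nonincreasing in $m$. The first $m$ of them sum to $I(\tau;\mathcal D)$, so the next is at most $I(\tau;\mathcal D)/m$. ∎

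## Appendix C. Proofs of the Lower Bounds

### C.1 A Lookup That Reveals Little

The model contains a hidden address $v\in[m]^k$. The agent visits all strings $u$ over $[m]$ of length less than $k$, in a fixed order with longer strings first. At $u$, its action is a table $g\in\{0,1\}^m$, and the next state displays one bit. If $uc$ is a prefix of $v$ for some $c\in[m]$, the bit is $g(c)$. Otherwise it is a fair coin. The bit displayed for the empty string is the *output*.

**Lemma 3.**

- **(a)** For every $F:[m]^k\to\{0,1\}$, some policy always outputs $F(v)$.
- **(b)** For every policy, the likelihood ratio of the transcript against the process that displays only fair coins lies in $\{0,2^k\}$.

*Proof.* (a) At strings of length $k-1$, play $g(c)=F(uc)$. At shorter strings, let $g(c)$ be the bit displayed for $uc$. By induction, the bit displayed for every proper prefix of $v$ is $F(v)$.

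(b) Exactly $k$ visited strings are prefixes of $v$. Each contributes a factor $0$ or $2$, and all others contribute $1$. ∎

In both constructions below, the first transition enters the game with probability $8\varepsilon$, regardless of the model. Otherwise it enters an absorbing state with no reward. The game consists of at most three lookups followed by a win-or-lose transition, and a win pays $1$.

Apply (1), with $Q$ replacing every displayed bit and the final outcome by fair coins. The capacity is at most
$$8\varepsilon(3k+1)\log2\le24\varepsilon k\le K .$$
A state records the position in the game, the last bit and the parity of the outputs so far. There are $O(m^k)$ states and steps, and $2^m$ actions. For large $m$, we thus have $H\le n$ and $\log n\le m$.

### C.2 Proof of Theorem 3

Model $(v,b)$ runs one lookup with address $v$, and the agent wins if the output equals $b$. Under the belief $\mathbb P_F$, the address is uniform and $b=F(v)$. By Lemma 3(a), $\eta^*=8\varepsilon$.

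Choose $F$ uniformly at random, and give the procedure $N\le(\log n)^k/4\le m^k/4$ samples. For an address $v$ absent from the sample, $F(v)$ is a fair bit independent of the chosen policy and of its output. The expected return is therefore at most
$$8\varepsilon\Big(\frac12+\frac N{2m^k}\Big)\le5\varepsilon .$$
Some fixed $F$ gives expected suboptimality at least $3\varepsilon$. ∎

### C.3 Proof of Theorem 4

We use the following result of Moshkovitz and Raz (2010), which builds on Håstad (2001). For every fixed $\delta>0$, a 3SAT instance with $M$ clauses reduces in polynomial time to $M^{1+o(1)}$ linear equations over $\mathbb F_2$, each in three distinct variables. If the formula is satisfiable, some assignment satisfies at least a $1-\delta$ fraction of the equations. Otherwise no assignment satisfies more than a $\frac12+\delta$ fraction.

Take $\delta=8^{-k}/100$ and $m=\lceil M^{2/k}\rceil$. For large $M$, we can identify the variables with addresses in $[m]^k$. A model is a uniformly random equation, with its variables $(v_1,v_2,v_3)$ in uniformly random order and right-hand side $b$. It runs three lookups with these addresses. The agent wins if the parity of the three outputs is $b$. There are at most $6M^2\le n$ models.

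*Satisfiable case.* Use a good assignment as $F$ in all three lookups. This gives $\eta^*\ge8\varepsilon(1-\delta)\ge7.9\varepsilon$.

*Unsatisfiable case.* Define the symmetric trilinear form
$$\Phi(f_1,f_2,f_3)=\mathbb E\big[(-1)^bf_1(v_1)f_2(v_2)f_3(v_3)\big].$$
We have $\Phi(f,f,f)\le2\delta$ for every $\pm1$-valued $f$. This expression is odd and multilinear in the coordinates of $f$, so $|\Phi(f,f,f)|\le2\delta\|f\|_\infty^3$ for every real $f$. For independent fair signs $\sigma_j$, put $f_\sigma=\sum_j\sigma_jf_j$. If each $\|f_j\|_\infty\le2^k$, polarization gives
$$|\Phi(f_1,f_2,f_3)|=\tfrac16\big|\mathbb E_\sigma[\sigma_1\sigma_2\sigma_3\Phi(f_\sigma,f_\sigma,f_\sigma)]\big|\le9\cdot8^k\delta .$$

It suffices to consider deterministic policies. Let $\xi$ be the sequence of displayed bits, and let $o(\xi)$ be the parity of the outputs. By Lemma 3(b), the likelihood ratio of $\xi$ against fair coins factors as $\prod_{j=1}^3\ell_j(\xi,v_j)$, with $\ell_j\in\{0,2^k\}$. Given that the game is entered, the winning probability is
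$$\frac12+\frac12\,\mathbb E_{\xi\text{ uniform}}\Big[(-1)^{o(\xi)}\Phi\big(\ell_1(\xi,\cdot),\ell_2(\xi,\cdot),\ell_3(\xi,\cdot)\big)\Big]\le0.545 .$$
Hence $\eta^*\le4.4\varepsilon$.

An estimate within $\varepsilon$ distinguishes the two cases. So does an $\varepsilon$-optimal policy, simulated $O(\varepsilon^{-2})$ times. Since $k\ge3$ is fixed and $\log n\le m$, constructing the instance and running the assumed algorithm take time $\exp(O(M^{2/3}))$. This contradicts randomized ETH. ∎

### C.4 Proof of Proposition 3

Consider 3CNF formulas with $m$ variables, each occurring in exactly five clauses. For some $c_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $c_1$ fraction of the $5m/3$ clauses (Feige, 1998).

Take the uniform belief on the $4m$ models $(v,b,z)$, where $v$ is a variable and $b,z\in\{0,1\}$. An episode has two phases.

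1. For each variable $v$, the agent chooses a value $b_v$ and sees a bit. The bit is $z$ if the model is $(v,b_v,z)$ for some $z$. Otherwise it is a fair coin.
2. For each clause, the agent names a model $(v,b,z)$ such that setting $v=b$ satisfies the clause. Naming the true model ends the episode with no reward.

An agent that survives both phases receives reward $1$. After the first phase, for each $v$, one of the two models $(v,b_v,\cdot)$ has posterior probability $0$ and the other has $1/(2m)$. Every model with $b\ne b_v$ has posterior probability $1/(4m)$.

If the formula is satisfiable, the agent chooses a satisfying assignment and names only eliminated models. It survives with certainty. No posterior probability more than doubles, so $I(\pi)\le\log2$.

Otherwise, fix a deterministic policy and the outcome of the first phase. The list of models that the agent names while it survives is then fixed. At least $5c_1m/3$ clauses force it to name a model with $b\ne b_v$. Each variable occurs five times, so at least $c_1m/3$ distinct such models are named. The agent therefore fails with probability at least $c_1/12$. ∎
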